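\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Vh}{\mathrm{V}_h}
\newcommand{\St}{\mathrm{St}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asum}{Assumption}

\begin{document}

\begin{frontmatter}

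\title{Parasitic waves and the hierarchical matrix complexity\\ of inverses of convection dominated Galerkin matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical matrices store the inverse of an elliptic finite element matrix at almost linear cost. Clusters aligned with the flow, called tube clusters, have been proposed to retain this property when convection dominates. We ask whether the discrete problem respects these tubes and, if not, whether some other cluster tree can replace them. We answer both questions for the unstabilized $\mathbb{P}_1$ Galerkin matrix of a coercive problem in two dimensions, with a smooth convection field, a quasi-uniform mesh of size $h$, $N$ unknowns and diffusion $\varepsilon\le h$. The relevant parameter is the truncated cell P\'eclet number $\rho=\min(h/\varepsilon,1/h)$. Suppose that the mesh contains a fixed uniform patch on which the field avoids three exceptional directions, and that $\rho$ is large. We prove that an approximation of the inverse with relative accuracy $h$ requires storage at least $cN\rho/\log^2\rho$, for every choice of cluster trees. For fields that can be straightened, under a mild condition at the boundary, we attain this bound up to logarithmic factors on every quasi-uniform mesh. When $\varepsilon\le h^2$ the lower bound is within a factor $\log^2N$ of the cost $N^{3/2}$ of storing the inverse exactly. The obstruction comes from parasitic waves that travel across the flow. They also give an explicit counterexample to a recently stated P\'eclet-uniform rank bound for tube clusters. The main tool is a Fourier restriction estimate that holds for clusters of arbitrary shape.
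\end{abstract}

\end{frontmatter}

\section*{Introduction}

The inverse of the finite element matrix of an elliptic problem can be approximated by a hierarchical matrix ($\cH$-matrix) whose ranks are polylogarithmic in the tolerance. This was first shown up to the discretization error \cite{BH,Borm}, and then to arbitrary accuracy \cite{FMP}. The last result allows a convection term, but its constants depend on the coefficients.

When convection dominates, the usual partitions deteriorate, and Le Borne \cite{LeBorne} proposed to adapt them to the flow. Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys \cite{Tubes} recently gave this idea an analytical basis. They observed that the Caccioppoli inequality is independent of the diffusion $\varepsilon$ on unions of field lines, which they call tube clusters, and deduced low-dimensional approximations of the solutions of the differential equation. They also state the corresponding bound for the inverse of the standard $\mathbb{P}_1$ Galerkin matrix \cite[Proposition 2.5]{Tubes}, referring to \cite{Borm} for the passage to the discrete level.

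Tubes are built from the characteristics of the differential operator. The matrix has characteristics of its own, since centred schemes carry parasitic waves whose group velocity differs from the convection field \cite{Trefethen,VB}. It is therefore natural to ask whether the matrix respects the tubes and, if it does not, what the best cluster tree can achieve. We study this question in two dimensions, for $N$ unknowns on a quasi-uniform mesh of size $h\ge\varepsilon$. With $\rho=\min(h/\varepsilon,1/h)$, the results are the following.

\begin{itemize}
\item \textbf{Tubes do not separate the discrete problem.} For a constant field aligned with a uniform mesh and $\varepsilon\le h^2$, we exhibit admissible tubes whose interaction has $c/h$ singular values comparable to the norm of the whole inverse (Proposition \ref{prop:leak}). Hence \cite[Proposition 2.5]{Tubes} does not hold uniformly in $\varepsilon$ and $h$.
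\item \textbf{No cluster tree avoids the difficulty.} Suppose that the mesh is uniform on some fixed disc, where the field avoids three directions, and that $\rho$ is large. Then every $\cH$-matrix that approximates the inverse with relative error $h\sqrt\rho$ needs storage $cN\rho/\log^2\rho$ (Theorem \ref{thm:lower}). The clusters may be arbitrary sets of nodes, and the trees may be unbalanced and chosen with full knowledge of the inverse.
\item If moreover $\varepsilon\le h^2$, then an $\cH$-matrix preconditioner with residual at most $1/2$ needs storage $cN^{3/2}/\log^2N$. A small fixed relative error already needs $cN^{5/4}$, even for block partitions that do not come from trees.
\item \textbf{The order $N\rho$ is sharp up to logarithms.} For fields that can be straightened, under a mild condition at the boundary, it is attained on every quasi-uniform mesh by cutting tubes into pieces (Theorem \ref{thm:upper}).
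\end{itemize}

The closest lower bounds that we know are those of Engquist and Zhao \cite{EZ} for the high-frequency Helmholtz equation. They concern the rank of the Green function between two prescribed domains, and so leave room for a better choice of clusters. We are not aware of an earlier storage bound for oscillatory matrices that covers all cluster trees. Ours rests on Proposition \ref{prop:tree}, which starts from the orthogonality underlying the $\mathrm{L}^4$ restriction theory of Fefferman, Carleson, Sj\"olin and H\"ormander \cite{Fefferman,CS,Hor73}. The upper bound adapts the scheme of \cite{BH,FMP}, using weighted finite element estimates in the manner of \cite{JNP} and a parabolic Poincar\'e inequality in the manner of \cite{Struwe}. Parabolically scaled blocks were used for time-dependent Green functions in \cite{BKST}.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:constant} describes the parasitic waves and gives the counterexample. Section \ref{sec:lower} proves the lower bounds and Section \ref{sec:upper} the upper bound. Section \ref{sec:conclusion} discusses the scope of the results.

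\section{Problem setting}\label{sec:setting}

Let $\Omega\subset\RR^2$ be a bounded Lipschitz polygon, and let $\bb\in C^\infty(\RR^2)^2$ and $\beta\in\mathrm{L}^\infty(\Omega)$ satisfy $\beta-\operatorname{div}(\bb)/2\ge\beta_0>0$. The Dirichlet problem for $-\varepsilon\Delta+\bb\cdot\nabla+\beta$ has the bilinear form
\[
a(u,v):=\int_\Omega\varepsilon\nabla u\cdot\nabla v+v\,\bb\cdot\nabla u+\beta uv\,dx,\qquad u,v\in\mathrm{H}^1_0(\Omega).
\]
We use shape-regular triangulations whose edges all have length comparable to $h$. Let $\Vh\subset\mathrm{H}^1_0(\Omega)$ be the $\mathbb{P}_1$ space, $I_h$ the nodal interpolation, $\cI$ the set of interior nodes and $\varphi_x$ the hat function of $x\in\cI$. The Galerkin matrix is $A_{xy}:=a(\varphi_y,\varphi_x)$, and $N:=\#\cI$. Throughout, $h$ is sufficiently small and
\[
0<\varepsilon\le h,\qquad \rho:=\min(h/\varepsilon,\,1/h).
\]
The constants $c,C$ and those hidden in $\lesssim$, $\approx$ and $O(\cdot)$ may depend on $\Omega$, $\bb$, $\beta$, the mesh regularity and the data in the assumptions below. They never depend on $h$, $\varepsilon$, the tolerance or the cluster trees. For instance $N\approx h^{-2}$.

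We identify $u\in\Vh$ with its nodal vector. We write $\|u\|_U$ for the norm of $\mathrm{L}^2(U)$, omitting $U=\Omega$, and $(u,v)$, $|u|$ for the Euclidean product and norm. The norm of the restriction to a set of nodes $\tau$ is $|u|_\tau$. Thus $\|u\|\approx h|u|$. For a matrix $M$ with singular values $s_1(M)\ge s_2(M)\ge\dots$, we denote by $\|M\|$ the spectral norm, by $\|M\|_\F$ the Frobenius norm, and by $\|M\|_{(q)}:=(\sum_k s_k(M)^q)^{1/q}$ the Schatten norms. We set $\langle M,W\rangle_\F:=\sum M_{xy}\overline{W_{xy}}$.

Integration by parts gives $a(u,u)\approx\varepsilon\|\nabla u\|^2+\|u\|^2$, and we have
\begin{equation}\label{eq:norm}
\|A^{-1}\|\approx h^{-2}.
\end{equation}
The upper bound follows from coercivity, and holds for every principal submatrix of $A$ as well. For the lower bound, the interpolant $v$ of a fixed smooth bump satisfies $|v|\approx h^{-1}$ and, since $\varepsilon\le h$, $|Av|\lesssim h$.

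\begin{definition}\label{def:H}
A block matrix is a matrix $B$ together with a partition $P$ of $\cI\times\cI$ into products $\tau\times\sigma$. Its storage is
\[
\St(B):=\sum_{\tau\times\sigma\in P}\rank(B|_{\tau\times\sigma})\,(\#\tau+\#\sigma).
\]
It is an $\cH$-matrix if any two of its row clusters $\tau$ are nested or disjoint, and the same holds for its column clusters $\sigma$.
\end{definition}

This covers all row and column cluster trees and all admissibility conditions. A block stored in dense form uses $\#\tau\,\#\sigma$ numbers, which is at least half of its contribution to $\St(B)$. Lower bounds on $\St$ therefore apply to the usual format with dense leaves.

We shall twice use the following discrete version of the energy identity of \cite[Section 2.1]{Tubes}. Its last term has no continuous counterpart and does not vanish with $\varepsilon$.

\begin{lem}\label{lem:energy}
Let $0\le\omega\in C^2(\overline\Omega)$ and $h\le r\lesssim1$. Let $\mu$ be constant on each triangle, with $r|\nabla\omega|+r^2|\nabla^2\omega|\le\mu$. Then for all $u\in\Vh$,
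\begin{multline*}
\int_\Omega\omega\big(\varepsilon|\nabla u|^2+\beta_0u^2\big)-\frac12\int_\Omega(\bb\cdot\nabla\omega)u^2\\
\le a(u,I_h(\omega u))+\frac\varepsilon r\int_\Omega\mu|u||\nabla u|+C\frac{h^2}r\int_\Omega\mu\big(|\nabla u|^2+r^{-2}u^2\big).
\end{multline*}
\end{lem}

\begin{proof}
By integration by parts, the left-hand side is at most $a(u,\omega u)-\varepsilon\int u\nabla u\cdot\nabla\omega$. Since $u$ is affine on each triangle $K$, the error $e=\omega u-I_h(\omega u)$ satisfies
\[
\|e\|_K+h\|\nabla e\|_K\lesssim h^2\|\nabla^2(\omega u)\|_K\lesssim\frac{h^2}r\,\mu|_K\big(\|\nabla u\|_K+r^{-1}\|u\|_K\big).
\]
As $\varepsilon\le h$ and $r\lesssim1$, the last term of the statement bounds $|a(u,e)|$.
\end{proof}

\section{The case of constant advection}\label{sec:constant}

\subsection{Dispersion relation}

By the \emph{uniform mesh} we mean the squares of the lattice $h\ZZ^2$, each cut along the diagonal of direction $(1,1)$. A node $x$ is coupled to the nodes $x+hz$ with $z\in\{0,\pm(1,0),\pm(0,1),\pm(1,1)\}$, and sums over $z$ will run over this set. Put
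\[
a_1:=2b_1-b_2,\qquad a_2:=2b_2-b_1,\qquad a_3:=-a_1-a_2=-(b_1+b_2).
\]
For constant $\bb$, integration over the two triangles that share an edge gives $\int\varphi_x\,\bb\cdot\nabla\varphi_{x+hz}=h\gamma_z$, where
\[
\gamma_0=0,\qquad\gamma_{\pm(1,0)}=\pm\frac{a_1}6,\qquad\gamma_{\pm(0,1)}=\pm\frac{a_2}6,\qquad\gamma_{\pm(1,1)}=\pm\frac{a_1+a_2}6.
\]
The symbol of this stencil is $\sum_z\gamma_ze^{iz\cdot\xi}=i\Gamma(\xi)$, with
\begin{equation}\label{eq:symbol}
\Gamma(\xi):=\tfrac13\big(a_1\sin\xi_1+a_2\sin\xi_2+(a_1+a_2)\sin(\xi_1+\xi_2)\big).
\end{equation}
Note that $\sum_zz\gamma_ze^{iz\cdot\xi}=\nabla\Gamma(\xi)$. The points $0$, $(\pi,\pi)$ and $(\pi,0)$ are zeros of $\Gamma$, and the group velocities there are
\begin{equation}\label{eq:group}
\nabla\Gamma(0)=\bb,\qquad\nabla\Gamma(\pi,\pi)=\tfrac13(a_2,a_1),\qquad\nabla\Gamma(\pi,0)=-\tfrac13(2a_1+a_2,a_1).
\end{equation}
The zero set of the continuous symbol $\bb\cdot\xi$ is a straight line, which is why tubes exist. The discrete zero set is different.

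\begin{lem}\label{lem:curve}
If $a_1a_2a_3\neq0$, then $\Gamma$ and $\nabla\Gamma$ have no common zero, and the curve $\{\Gamma=0\}$ has a point of nonzero curvature.
\end{lem}

\begin{proof}
With $\xi_3=-\xi_1-\xi_2$ we have $3\Gamma=\sum_{k=1}^3a_k\sin\xi_k$. At a common zero the three numbers $a_k\cos\xi_k$ have the same value $m$, and the numbers $t_k=a_k\sin\xi_k$ sum to zero. The product $\prod_k(m+it_k)=a_1a_2a_3$ is real, while its imaginary part equals $-t_1t_2t_3$. By symmetry we may suppose $t_3=0$. Then $|m|=|a_3|$ and $t_1=-t_2$, so that $|a_1|=|a_2|$. Since $a_3\ne0$, this forces $a_1=a_2$ and $|m|=2|a_1|$, contradicting $m=a_1\cos\xi_1$.

If the curvature vanished everywhere, the analytic function $\Gamma$ would vanish on a whole line through $(\pi,\pi)$ and on a whole line through $(\pi,0)$. By \eqref{eq:group} and $a_1\neq0$, these lines are not parallel. Their intersection would be a common zero of $\Gamma$ and $\nabla\Gamma$.
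\end{proof}

\subsection{Interaction of tube clusters}

Take $\Omega=(0,1)^2$, $\bb=(1,0)$, a constant $\beta>0$, and the uniform mesh with $1/(10h)\in\mathbb{N}$. By \eqref{eq:group}, the checkerboard mode $\xi^0=(\pi,\pi)$ has group velocity $\frac13(-1,2)$, so it moves across the flow. Consider the tubes
\[
\sigma_-=(0,1)\times(0,0.1),\qquad\tau=(0,1)\times(0.45,0.55),\qquad\sigma_+=(0,1)\times(0.9,1),
\]
identified with the nodes that they contain. Both pairs $(\tau,\sigma_\pm)$ satisfy the admissibility condition $\operatorname{diam}(\tau)\le2\eta\operatorname{dist}(\tau,\sigma_\pm)$ of \cite{Tubes} with $\eta=3/2$.

\begin{prop}\label{prop:leak}
In this setting there is $c>0$ such that, for all small $h$ and all $\varepsilon\le h^2$, one of the tubes $\sigma\in\{\sigma_-,\sigma_+\}$ satisfies
\[
s_k(A^{-1}|_{\tau\times\sigma})\ge c\,\|A^{-1}\|\qquad\text{for all }k\le c/h.
\]
\end{prop}

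\begin{proof}
We have $h^{-2}A_{x,x+hz}=h^{-1}\gamma_z+d_z$, where the numbers $d_z=d_{-z}$ are independent of $x$, and are bounded because $\varepsilon\le h^2$. Let $d:=\sum_zd_ze^{iz\cdot\xi^0}$. Choose $\chi_1\in C_c^\infty(0.6,0.9)$ equal to $1$ on $[0.65,0.85]$, and $\chi_2\in C_c^\infty(0,1)$ equal to $1$ on $[0.05,0.95]$. The function
\[
\chi(x):=\chi_1(x_1+x_2/2)\,\chi_2(x_2)\,e^{-3dx_2/2}
\]
has compact support in $\Omega$, and $\psi:=\nabla\Gamma(\xi^0)\cdot\nabla\chi+d\chi$ is supported in $\sigma_-\cup\sigma_+$.

Near $\xi^0$ the curve $\{\Gamma=0\}$ is a graph over $\xi_1$. For a small $\kappa>0$ and $1\le j\le\kappa/h$, let $\xi^j$ be its point with $\xi^j_1=\pi+20\pi jh$. Then $|\xi^j-\xi^0|\lesssim\kappa$. The waves $e_j(x):=e^{i\xi^j\cdot x/h}$ are orthogonal on any $1/(10h)$ consecutive nodes of a horizontal line. Hence $v=\sum_j\alpha_je_j$ satisfies
\begin{equation}\label{eq:orth}
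|v|\lesssim|\alpha|/h,\qquad|\chi v|_\tau\gtrsim|\alpha|/h,
\end{equation}
with constants independent of $\kappa$. Since $\Gamma(\xi^j)=0$,
\[
h^{-2}A(\chi e_j)=e_j\sum_zq_ze^{iz\cdot\xi^j},\qquad q_z(x):=\gamma_z\frac{\chi(x+hz)-\chi(x)}h+d_z\chi(x+hz).
\]
The functions $q_z$ are bounded and $\sum_zq_ze^{iz\cdot\xi^0}=\psi+O(h)$. Applying the first bound in \eqref{eq:orth} to the coefficients $\alpha_j(e^{iz\cdot\xi^j}-e^{iz\cdot\xi^0})$, we obtain
\[
h^{-2}A(\chi v)=\psi v+g,\qquad|g|\lesssim(\kappa+h)|\alpha|/h.
\]
For $\kappa$ and $h$ small, \eqref{eq:norm} and \eqref{eq:orth} now give
\[
h^2|A^{-1}(\psi v)|_\tau\ge|\chi v|_\tau-C|g|\gtrsim|\alpha|/h\gtrsim|\psi v|.
\]
In particular $\alpha\mapsto\psi v$ is injective. So $A^{-1}|_{\tau\times(\sigma_-\cup\sigma_+)}$ has $\lfloor\kappa/h\rfloor$ singular values $\gtrsim h^{-2}$. We conclude with the inequality $s_{2k-1}([M_-\ M_+])\le s_k(M_-)+s_k(M_+)$.
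\end{proof}

\begin{rem}
Proposition 2.5 of \cite{Tubes} asserts an error $Cq^p$, with $q<1$, at rank $O(p^3)$ for such blocks. Taking $p$ to be a small multiple of $h^{-1/3}$ shows that this fails for $\varepsilon=h^2$, even if $C$ is allowed to grow like a power of $1/h$. The example does not concern the estimates of \cite{Tubes} for the differential equation.
\end{rem}

\section{Study of arbitrary cluster trees}\label{sec:lower}

One could try to repair the example by tilting the clusters. However, the group velocity turns along a curved arc of $\{\Gamma=0\}$, so parasitic waves travel in a whole sector of directions. Their damping rate is of order $1+\varepsilon/h^2$, which suggests that they survive over about $\rho$ cells. We now turn this observation into a lower bound, and we allow non constant fields.

\begin{asum}\label{as:U}
There is a disc $D\Subset\Omega$, independent of $h$, on which the mesh coincides with the uniform mesh. At its centre $x_*$ we have $(2b_1-b_2)(2b_2-b_1)(b_1+b_2)\neq0$.
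\end{asum}

In other words, $\bb(x_*)$ is not a multiple of $(1,2)$, $(2,1)$ or $(1,-1)$. Assumption \ref{as:U} is in force throughout this section. We define $\gamma_z(x)$ and $\Gamma(x,\xi)$ from $\bb(x)$ as before, and we rescale the matrix as $\cA:=h^{-1}A$. Since $\varepsilon/h+h\le2/\rho$, and by Lemma \ref{lem:curve}, we may shrink $D$ so that for $x\in D$ and $\xi\in\RR^2$
\begin{equation}\label{eq:stencil}
\cA_{x,x+hz}=\gamma_z(x)+O(1/\rho),\qquad\Gamma(x,\xi)^2+|\nabla_\xi\Gamma(x,\xi)|^2\gtrsim1.
\end{equation}
We may also suppose that $\bb\cdot\nu\gtrsim1$ on a neighbourhood of $\overline D$, where $\nu:=\bb(x_*)/|\bb(x_*)|$.

\begin{lem}\label{lem:phase}
After shrinking $D$ again, there are a real function $S(x,\theta)$, smooth on $\overline D\times[-2,2]$, and compact convex sets $V_1,V_2\subset\RR^2$ such that
\[
\Gamma(x,\nabla S)=0,\qquad\nabla\partial_\theta S\in V_1,\qquad\nabla\partial_\theta^2S\in V_2,
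\]
where $\nabla=\nabla_x$. Moreover $|v_1|\le1/4$ and $\det(v_1,v_2)\ne0$ for all $v_1\in V_1$ and $v_2\in V_2$.
\end{lem}

\begin{proof}
Let $\xi_*$ be a point of nonzero curvature of $\{\Gamma(x_*,\cdot)=0\}$. Exchanging the coordinates if necessary, we write $\{\Gamma=0\}$ near $(x_*,\xi_*)$ as $\xi_2=g(x,\xi_1)$, with $\partial^2_{\xi_1}g\ne0$. The method of characteristics solves
\[
\partial_2S=g(x,\partial_1S),\qquad S=(\xi_{*1}+\theta)x_1\quad\text{on }\{x_2=x_{*2}\},
\]
smoothly near $(x,\theta)=(x_*,0)$. At this point the vectors $\nabla\partial_\theta S=(1,\partial_{\xi_1}g)$ and $\nabla\partial^2_\theta S=(0,\partial_{\xi_1}^2g)$ are independent. Take small closed discs around them and restrict $(x,\theta)$ accordingly. Finally replace $\theta$ by $\theta_0\theta$ with $\theta_0$ small, which multiplies the two discs by $\theta_0$ and $\theta_0^2$.
\end{proof}

We set $n:=\lfloor\kappa\rho\rfloor$, where the small constant $\kappa$ is fixed in Lemma \ref{lem:principal}, and we suppose $\rho$ so large that $n$ is large. Note that $nh\le\kappa$. Until the end of the section, $Q$ is a square of $n\times n$ nodes, with centre $x_Q$, such that the concentric square of side $3nh$ lies in $D$. For small $\kappa$ there are at least $cN/n^2$ disjoint squares of this kind.

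\subsection{Local estimates for the inverse}

We first bound the Frobenius norm of $\cA^{-1}$ on $Q$. The argument needs no information on how waves are reflected outside $D$. It starts with a lattice form of H\"ormander's inequality for operators of principal type \cite{Hor55}.

\begin{lem}\label{lem:principal}
If $\kappa$ is small enough, then $|u|\lesssim\ell\,|\cA u|$ for every $u$ supported in a rectangle of $Q$ with at most $\ell\le n$ nodes per side.
\end{lem}

\begin{proof}
The constants in this proof are independent of $\kappa$. Let $\cC$ be the skew-symmetric matrix with entries $\cC_{x,x+hz}=\gamma_z(x+hz/2)$. By \eqref{eq:stencil}, $|(\cA-\cC)u|\lesssim|u|/\rho$. Fix a node $x^0$ of the rectangle, and let $X_k$ be the multiplication by $(x_k-x_k^0)/h$ for $k=1,2$. The commutator $\cC_k:=[\cC,X_k]$ is symmetric, with entries $z_k\gamma_z(x+hz/2)$. Stencils with constant coefficients commute, so $[\cC,\cC_k]$ has entries $O(h)$. We test the identity
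\[
\cC_k^2=[\cC,X_k\cC_k]-X_k[\cC,\cC_k]
\]
with $u$. Since $|X_k|\lesssim\ell$ near the support of $u$, this gives $|\cC_ku|^2\lesssim\ell|u||\cC u|+\ell h|u|^2$.

With coefficients frozen at $x^0$, the matrices $\cC$ and $\cC_k$ have symbols $i\Gamma$ and $\partial_{\xi_k}\Gamma$. Plancherel's theorem and \eqref{eq:stencil} therefore yield
\[
|u|^2\lesssim|\cC u|^2+|\cC_1u|^2+|\cC_2u|^2+(\ell h)^2|u|^2\lesssim\ell|u||\cA u|+\frac\ell\rho|u|^2,
\]
where we used $|\cC u|\lesssim|u|$ and $h\le1/\rho$. The last term is absorbed because $\ell/\rho\le\kappa$.
\end{proof}

From now on $\kappa$ is fixed, so that $n\approx\rho$.

\begin{lem}\label{lem:frob}
We have $\|\cA^{-1}|_{Q\times Q}\|_\F^2\lesssim n^3$. If $\varepsilon\le h^2$, then also $\|\cA^{-1}|_{\cI\times Q}\|_\F^2\lesssim n^3$.
\end{lem}

\begin{proof}
Let $f$ be real and supported in $Q$, and let $u=\cA^{-1}f$. Given $1\le\ell\le n$, we form a set $\Sigma$ of $O(n^2/\ell)$ nodes. It consists of the two layers of nodes surrounding $Q$, and of pairs of consecutive rows and columns that cut $Q$ into rectangles with at most $\ell$ nodes per side.

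Suppose that $u$ vanishes on $\Sigma$. Write $u=u_{\rm out}+\sum_ku_k$, where the $u_k$ are supported in the rectangles and $u_{\rm out}$ is supported outside $Q$. The images of these pieces under $\cA$ have disjoint supports. Hence $(\cA u_{\rm out},u_{\rm out})=(f,u_{\rm out})=0$, so $u_{\rm out}=0$, and Lemma \ref{lem:principal} gives $|u|\lesssim\ell|f|$. We have imposed $O(n^2/\ell)$ linear conditions on $f$. By the min-max principle,
\begin{equation}\label{eq:tail}
s_k(\cA^{-1}|_{\cI\times Q})\lesssim n^2/k\qquad\text{for }k\ge Cn.
\end{equation}
The squares of these singular values sum to $O(n^3)$. If $\varepsilon\le h^2$, the first $Cn$ singular values are at most $\|\cA^{-1}\|\lesssim h^{-1}\approx n$, which proves the second claim. Since \eqref{eq:tail} also holds for the submatrix on $Q\times Q$, the first claim will follow once we show that $|u|_Q\lesssim n|f|$ for all $f$ supported in $Q$.

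Take a fixed smooth cut-off $0\le\zeta\le1$, equal to $1$ on $D$ and supported where $\bb\cdot\nu\gtrsim1$. We apply Lemma \ref{lem:energy} with
\[
r=nh,\qquad\omega(x)=\zeta(x)\,g\big((x-x_Q)\cdot\nu/r\big),\qquad g(s)=(1+e^s)^{-1}.
\]
As $|g''|\le|g'|$, we can take $\mu\lesssim\zeta|g'|+r$. Put $Y:=r^{-1}\int\zeta|g'|u^2$. The left-hand side in Lemma \ref{lem:energy} is at least $cY-C\|u\|^2$. The two error terms are at most a constant times
\[
\Big(\varepsilon+\frac{h^2}r\Big)\|\nabla u\|^2+\Big(\frac\varepsilon r+\frac{h^2}{r^2}\Big)\big(Y+\|u\|^2\big).
\]
Here $h^2/r\approx h/\rho\le\varepsilon+h^2$, so the first term is $\lesssim a(u,u)$ by the inverse inequality. The coefficient of the second is at most $2/n$. For large $n$ we conclude that
\[
\frac hn|u|_Q^2\lesssim Y\lesssim|a(u,I_h(\omega u))|+a(u,u)\lesssim h|f||u|_Q,
\]
where the last step uses $a(u,v)=h(f,v)$ for $v\in\Vh$.
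\end{proof}

\subsection{Parasitic waves on arbitrary clusters}

For $1\le j\le n$ we define the waves $e_j(x):=e^{iS(x,j/n)/h}$, viewed as vectors indexed by $Q$. For an interval of integers $J\subset[1,n]$ we set
\[
G:=\sum_{j\in J}e_je_j^*.
\]
All estimates will be uniform in $J$. Products of vectors are taken pointwise, and $\jp t:=1+|t|$.

\begin{lem}\label{lem:bessel}
For all $f\in\mathbb{C}^Q$ and $x,y\in Q$,
\begin{gather}
\sum_j|(f,e_j)|^2\lesssim n^2|f|^2,\label{eq:B1}\\
\sum_{j,k}\jp{j-k}\,|(f,e_j\bar e_k)|^2\lesssim n^3|f|^2,\label{eq:B2}\\
|G_{xy}|\lesssim n\,\jp{(x-y)/h}^{-1/2}.\label{eq:decay}
\end{gather}
\end{lem}

\begin{proof}
Fix $0\le\zeta\in C_c^\infty((-1,1)^2)$ equal to $1$ on $[-\frac12,\frac12]^2$. It suffices to prove \eqref{eq:B1} and \eqref{eq:B2} for the scalar product on $h\ZZ^2$ with weight $\zeta((x-x_Q)/(nh))$, the waves being given by the same formula. The Gram matrix of the products $e_j\bar e_k$ is then
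\[
T_{jk,j'k'}=\sum_{x\in h\ZZ^2}\zeta\Big(\frac{x-x_Q}{nh}\Big)e^{i\Theta(x)/h},\qquad\Theta:=S_j-S_k-S_{j'}+S_{k'},
\]
where $S_j:=S(\cdot,j/n)$. With $l=j-k$ and $l'=j'-k'$ we write
\[
\Theta=(S_{k'+l}-S_{k'+l'})+(S_{k+l}-S_k-S_{k'+l}+S_{k'})=\frac{l-l'}n\,\Theta_1+\frac{l(k-k')}{n^2}\,\Theta_2,
\]
where $\Theta_1$ and $\Theta_2$ are averages in $\theta$ of $\partial_\theta S$ and $\partial^2_\theta S$. By convexity $\nabla\Theta_1\in V_1$ and $\nabla\Theta_2\in V_2$. In the variable $X=(x-x_Q)/(nh)$, the phase $\Theta/h$ therefore has a gradient of size
\[
n|\nabla\Theta|\approx\Delta:=|l-l'|+|l||k-k'|/n,
\]
and its derivatives of any fixed higher order are $O(\Delta)$. Also $|\nabla\Theta|\le1/2$ and $\Delta\lesssim n$. Poisson summation gives
\[
|T_{jk,j'k'}|\le n^2\sum_{m\in\ZZ^2}\Big|\int\zeta(X)\,e^{i\Theta/h-2\pi in\,m\cdot X}\,dX\Big|.
\]
After five integrations by parts, the integral is $O(\jp\Delta^{-5})$ for $m=0$ and $O((n|m|)^{-5})$ otherwise. Thus $|T_{jk,j'k'}|\lesssim n^2\jp\Delta^{-5}$.

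The entries with $k=k'$ fixed form the Gram matrix of the $e_j$, so Schur's test gives \eqref{eq:B1}. Next, using $\jp{l'}\le\jp l\jp{l-l'}$,
\[
\sum_{j',k'}\jp{l'}|T_{jk,j'k'}|\lesssim n^2\jp l\sum_{l'}\jp{l-l'}^{-2}\sum_{k'=1}^n\Big(1+\frac{|l||k-k'|}n\Big)^{-2}\lesssim n^3.
\]
By Schur's test with weights $\jp l^{1/2}$, the Gram matrix of the vectors $\jp{j-k}^{1/2}e_j\bar e_k$ has norm $O(n^3)$. This is \eqref{eq:B2}.

For \eqref{eq:decay} we may suppose $1\le d:=|x-y|/h\le2n$. We have $G_{xy}=\sum_{j\in J}e^{i\phi(j)}$ with $\phi(t)=(S(x,t/n)-S(y,t/n))/h$. Here $|\phi'|\le d/(4n)\le1/2$ and $|\phi''|\lesssim d/n^2$. No unit vector is orthogonal both to a point of $V_1$ and to a point of $V_2$. By compactness, either $|\phi'|\approx d/n$ on all of $[1,n]$, or $|\phi''|\approx d/n^2$ on all of $[1,n]$. In the first case, summation by parts bounds the sum by $O(n/d)$. In the second we use van der Corput's estimate \cite[Theorem 2.2]{GK}: if $|\phi''|\approx\lambda$ on an interval of length at most $n$, the sum is $O(n\lambda^{1/2}+\lambda^{-1/2})$. Both bounds are $O(nd^{-1/2})$.
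\end{proof}

The next proposition is the core of the argument. It controls all the blocks of a hierarchical partition together, with no geometric information on the clusters.

\begin{prop}\label{prop:tree}
Let $P$ be a family of pairwise disjoint nonempty products $\tau\times\sigma\subset Q\times Q$. Suppose that any two row clusters are nested or disjoint, and likewise for the column clusters. Then
\[
\sum_{\tau\times\sigma\in P}\frac{\|G|_{\tau\times\sigma}\|_{(4)}^4}{\#\tau+\#\sigma}\lesssim n^7\log^2n.
\]
\end{prop}

\begin{proof}
We first show that, for arbitrary sets $\cR,\cR'\subset Q\times Q$,
\begin{equation}\label{eq:four}
\Big|\sum_{(x,x')\in\cR}\ \sum_{(y,y')\in\cR'}G_{xy}\overline{G_{xy'}}G_{x'y'}\overline{G_{x'y}}\Big|\lesssim n^5\log n\,(\#\cR\,\#\cR')^{1/2}.
\end{equation}
Expanding the four factors turns the sum into $\sum_{j_1,\dots,j_4\in J}FF'$, where
\[
F:=\sum_{(x,x')\in\cR}(e_{j_1}\bar e_{j_2})(x)\,(e_{j_3}\bar e_{j_4})(x'),\qquad
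F':=\sum_{(y,y')\in\cR'}(e_{j_4}\bar e_{j_1})(y)\,(e_{j_2}\bar e_{j_3})(y').
\]
We use the Cauchy--Schwarz inequality in the form
\[
\Big|\sum FF'\Big|^2\le\sum\varpi|F|^2\,\sum\varpi^{-1}|F'|^2,\qquad\varpi:=\frac{\jp{j_1-j_2}+\jp{j_3-j_4}}{\jp{j_2-j_3}+\jp{j_4-j_1}}.
\]
For fixed $j_1,j_2,j_3$, inequality \eqref{eq:B1} in the variable $x'$ gives
\[
\sum_{j_4}|F|^2\lesssim n^2\sum_{x'\in Q}\big|\big(\mathbf 1_\cR(\cdot,x'),e_{j_1}\bar e_{j_2}\big)\big|^2.
\]
The right-hand side is independent of $j_3$, because $e_{j_3}$ has entries of modulus one. Summing over $j_3$ and then applying \eqref{eq:B2}, we find
\[
\sum_{j_1,\dots,j_4}\frac{\jp{j_1-j_2}}{\jp{j_2-j_3}}|F|^2\lesssim n^2\cdot\log n\cdot n^3\,\#\cR.
\]
Exchanging the roles of $x$ and $x'$ gives the same bound for the weight $\jp{j_3-j_4}/\jp{j_4-j_1}$. The sum of these two weights dominates $\varpi$, so $\sum\varpi|F|^2\lesssim n^5\log n\,\#\cR$. A cyclic shift of the indices gives $\sum\varpi^{-1}|F'|^2\lesssim n^5\log n\,\#\cR'$, and \eqref{eq:four} follows.

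Now let $m,m'\le n^2$ be powers of two, and let $P_{m,m'}$ be the set of blocks with $m\le\#\tau<2m$ and $m'\le\#\sigma<2m'$. Among the row clusters of $P_{m,m'}$, the maximal ones $\tau^*$ are pairwise disjoint. Hence $\cR:=\bigcup\tau^*\times\tau^*$ has at most $2mn^2$ elements. Define $\sigma^*$ and $\cR'$ in the same way. Since $\|M\|_{(4)}^4=\operatorname{tr}(MM^*MM^*)$, the sum in \eqref{eq:four} equals $\sum_{\tau^*,\sigma^*}\|G|_{\tau^*\times\sigma^*}\|_{(4)}^4$.

Every block of $P_{m,m'}$ lies in some $\tau^*\times\sigma^*$. By counting entries, each such product contains at most four of them. Schatten norms do not increase on passing to a submatrix, so
\[
\sum_{\tau\times\sigma\in P_{m,m'}}\frac{\|G|_{\tau\times\sigma}\|_{(4)}^4}{\#\tau+\#\sigma}\lesssim n^7\log n\,\frac{\sqrt{mm'}}{m+m'}.
\]
The sum of the last fraction over $m$ and $m'$ is $O(\log n)$.
\end{proof}

We now use the waves to build a matrix against which approximate inverses can be tested. Fix a real nonzero $\chi_0\in C_c^\infty((-\frac14,\frac14)^2)$ and set
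\[
\chi(x):=\chi_0\Big(\frac{x-x_Q}{nh}\Big),\qquad u_j:=\chi e_j,\qquad W:=\sum_{j=1}^nu_j(\cA u_j)^*.
\]
The matrix $W$ is supported in $Q\times Q$. For every matrix $M$,
\begin{equation}\label{eq:pair}
\langle M,W\rangle_\F=\sum_j(M\cA u_j,u_j),\qquad\text{and so}\qquad\langle\cA^{-1},W\rangle_\F=\sum_j|u_j|^2\approx n^3.
\end{equation}

\begin{lem}\label{lem:W}
We have $\|W\|_{(1)}\lesssim n^2$ and $|W_{xy}|\lesssim\jp{(x-y)/h}^{-1/2}$. For every $P$ as in Proposition \ref{prop:tree},
\begin{equation}\label{eq:W}
\sum_{\tau\times\sigma\in P}\frac{\|W|_{\tau\times\sigma}\|_{(4)}^4}{\#\tau+\#\sigma}\lesssim n^3\log^2n.
\end{equation}
\end{lem}

\begin{proof}
We have $\cA u_j=n^{-1}q(\cdot,j/n)\,e_j$, where
\[
q(x,\theta):=n\sum_z\cA_{x,x+hz}\,\chi(x+hz)\,e^{i(S(x+hz,\theta)-S(x,\theta))/h}.
\]
Replace the three factors in the sum by $\gamma_z(x)$, $\chi(x)$ and $e^{iz\cdot\nabla S(x,\theta)}$. The errors and their $\theta$-derivatives are $O(1/\rho)$, $O(1/n)$ and $O(h)$ respectively, hence all $O(1/n)$. The resulting sum is $i\chi\Gamma(x,\nabla S)=0$. Therefore $|q|+|\partial_\theta q|\lesssim1$. In particular $|\cA u_j|\lesssim1$, and $\|W\|_{(1)}\le\sum_j|u_j||\cA u_j|\lesssim n^2$.

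Let $G^\theta$ be the matrix $G$ for $J=\{j:n\theta<j\le n\}$. Writing $q(\cdot,j/n)=q(\cdot,0)+\int_0^{j/n}\partial_\theta q\,d\theta$, we get
\[
nW=\diag(\chi)\,G^0\diag(\bar q(\cdot,0))+\int_0^1\diag(\chi)\,G^\theta\diag(\partial_\theta\bar q(\cdot,\theta))\,d\theta.
\]
The pointwise bound follows from \eqref{eq:decay}. The fourth root of the left-hand side of \eqref{eq:W} is a seminorm in $W$, and multiplication by a diagonal matrix increases it at most by the norm of that matrix. So \eqref{eq:W} follows from Proposition \ref{prop:tree}.
\end{proof}

\subsection{Cost of a partitioning}

\begin{thm}\label{thm:lower}
Under Assumption \ref{as:U}, there are $c,\rho_0,\delta_0>0$ such that the following statements hold whenever $\rho\ge\rho_0$.
\begin{enumerate}
\item[(i)] Every $\cH$-matrix $B$ with $\|A^{-1}-B\|\le h\sqrt\rho\,\|A^{-1}\|$ satisfies
\[
\St(B)\ge c\,\frac{N\rho}{\log^2\rho}.
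\]
\item[(ii)] If $\varepsilon\le h^2$, every $\cH$-matrix $B$ with $\|\mathrm{Id}-BA\|\le1/2$ satisfies $\St(B)\ge cN^{3/2}/\log^2N$.
\item[(iii)] If $\varepsilon\le h^2$, every block matrix $B$ with $\|A^{-1}-B\|\le\delta_0\|A^{-1}\|$ satisfies $\St(B)\ge cN^{5/4}$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\cB:=hB$. In cases (i) and (ii) we claim that
\begin{equation}\label{eq:two}
|\langle\cB,W\rangle_\F|\gtrsim n^3,\qquad\|\cB|_{Q\times Q}\|_\F\lesssim n^{3/2}.
\end{equation}
In case (i), \eqref{eq:norm} gives $\|\cB-\cA^{-1}\|\lesssim n^{1/2}$. Replacing $\cA^{-1}$ by $\cB$ thus changes the pairing \eqref{eq:pair} by at most $Cn^{1/2}\|W\|_{(1)}\lesssim n^{5/2}$. It changes the Frobenius norm on $Q\times Q$ by at most $Cn^{1/2}(\#Q)^{1/2}=Cn^{3/2}$. So \eqref{eq:two} follows from Lemma \ref{lem:frob} for large $n$. In case (ii), $\operatorname{Re}(\cB\cA u_j,u_j)\ge|u_j|^2/2$ gives the first bound. The identity $\cB=(BA)\cA^{-1}$ and the second part of Lemma \ref{lem:frob} give the other.

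Intersect the blocks of $B$ with $Q\times Q$ and discard the empty ones. The resulting family $P_Q$ satisfies the hypotheses of Proposition \ref{prop:tree}. For $t=\tau\times\sigma\in P_Q$ let $r_t:=\rank(\cB|_t)$ and $m_t:=\#\tau+\#\sigma$, and put $\St_Q:=\sum_tr_tm_t$. H\"older's inequality for Schatten norms gives
\[
|\langle\cB|_t,W|_t\rangle_\F|\le\|\cB|_t\|_{(4/3)}\|W|_t\|_{(4)}\le r_t^{1/4}\|\cB|_t\|_\F\|W|_t\|_{(4)}.
\]
We sum over $t$, using H\"older's inequality with exponents $4,2,4$. By \eqref{eq:two} and \eqref{eq:W},
\[
n^3\lesssim\St_Q^{1/4}\,\|\cB|_{Q\times Q}\|_\F\Big(\sum_t\frac{\|W|_t\|_{(4)}^4}{m_t}\Big)^{1/4}\lesssim\St_Q^{1/4}\,n^{3/2}\,(n^3\log^2n)^{1/4}.
\]
Hence $\St_Q\gtrsim n^3/\log^2n$. For disjoint squares we have $\sum_Q\St_Q\le\St(B)$, because restriction does not increase ranks and $\sum_Q\#(\tau\cap Q)\le\#\tau$. Taking $cN/n^2$ squares proves (i) and (ii).

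In case (iii) we have $n\approx h^{-1}$, $\|\cB\|\lesssim n$ and $\|\cB-\cA^{-1}\|\lesssim\delta_0n$. For a small $\alpha>0$, cut $Q$ by a grid of squares $Q_k$, $k\in\ZZ^2$, with $\lceil\alpha n\rceil$ nodes per side. Split $W=W'+W''$, where $W'$ keeps the entries between equal or neighbouring squares. Then $W'$ is a sum of nine matrices of the form $\sum_k\diag(\mathbf 1_{Q_k})\,W\diag(\mathbf 1_{Q_{k+k_0}})$. Each of them is an average of matrices obtained from $W$ by changing the signs of rows and columns, with one independent sign for each $k$. Thus $\|W''\|_{(1)}\le10\|W\|_{(1)}\lesssim n^2$.

For $n\ge1/\alpha$, the pointwise bound of Lemma \ref{lem:W} gives $\|W'\|_\F^2\lesssim\alpha n^3$ and $|W''_{xy}|\lesssim(\alpha n)^{-1/2}$. By \eqref{eq:pair} and Lemma \ref{lem:frob},
\[
|\langle\cB,W''\rangle_\F|\ge\langle\cA^{-1},W\rangle_\F-|\langle\cA^{-1},W'\rangle_\F|-\|\cB-\cA^{-1}\|\,\|W''\|_{(1)}\ge(c-C\sqrt\alpha-C\delta_0)\,n^3.
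\]
Fix $\alpha$ and $\delta_0$ so that the last bracket is positive. A block $t=\tau\times\sigma$ of rank $r_t$ contributes at most
\[
\|\cB|_t\|_\F\,\|W''|_t\|_\F\lesssim r_t^{1/2}\,n\cdot n^{-1/2}(\#\tau\,\#\sigma)^{1/2}\le n^{1/2}\,r_t\,(\#\tau+\#\sigma)
\]
to the left-hand side. Therefore $\St(B)\gtrsim n^{5/2}\approx N^{5/4}$.
\end{proof}

\section{Study of subdivided tube clusters}\label{sec:upper}

We now show that Theorem \ref{thm:lower}(i) has the right order. In this section the mesh is only assumed quasi-uniform, and the field can be straightened in the following sense.

\begin{asum}\label{as:T}
There is a smooth diffeomorphism $\Phi=(y_1,y_2)$ from a neighbourhood of $\overline\Omega$ onto an open subset of $\RR^2$, with $\bb\cdot\nabla y_1=1$ and $\bb\cdot\nabla y_2=0$. The boundary $\partial\Omega$ is a finite union of closed segments on each of which $y_2$ is monotone, not necessarily strictly.
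\end{asum}

This holds on any polygon for constant $\bb\ne0$. It also holds for a real analytic field whose field lines all cross a given line once and transversally, by the construction of \cite[Section 3.1]{Tubes}.

A \emph{box of width $w$} is a rectangle $R=I\times J$ in the $y$-plane with $|J|=w$ and $|I|=w^2/\varepsilon$. We identify it with $\Phi^{-1}(R)\cap\overline\Omega$, and with the nodes that it contains. It is a piece of a tube cluster, and a whole tube if $I\supset y_1(\overline\Omega)$. We write $sR$ for the concentric dilate of $R$ by a factor $s$, and $R^+$ for the union of the triangles that meet $R$. The smallest width that we can use is
\[
\lambda:=h^2/\varepsilon\ge h.
\]

\subsection{Discrete local approximation}

\begin{lem}\label{lem:poincare}
Let $R$ be a closed box of width $w$, with $\lambda\le w\lesssim1$. There are $O(1)$ linear conditions such that every $u\in\Vh$ that satisfies them, and has $(Au)|_R=0$, obeys
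\[
\|u\|_R^2\lesssim\frac{w^2}\varepsilon\big(\varepsilon\|\nabla u\|^2_{R^+}+\|u\|^2_{R^+}\big).
\]
\end{lem}

\begin{proof}
Put $L=w^2/\varepsilon$ and extend $u$ by zero in the $y$-plane. Let $I_0$ be the set of $s\in I$ with $\{s\}\times J\subset\Phi(\Omega)$. The part of each boundary segment where $y_2\in J$ is connected. So the $s$ for which $\{s\}\times J$ meets $\Phi(\partial\Omega)$ form $O(1)$ intervals, and $I_0$ consists of $O(1)$ intervals too.

Take $\psi\in C_c^\infty(J)$ with integral one and $|\psi^{(k)}|\lesssim w^{-1-k}$ for $k\le2$. Define $m(s):=\int u(s,y_2)\psi(y_2)\,dy_2$ for $s\in I_0$ and $m(s):=0$ otherwise, and let $M:=\|m\|_{\mathrm{L}^2(\RR)}$. For $s\in I\setminus I_0$, the function $u(s,\cdot)$ vanishes somewhere on $J$. The one-dimensional Poincar\'e inequalities therefore give
\begin{equation}\label{eq:slice}
\|u\|_R^2\lesssim w^2\|\nabla u\|_R^2+wM^2.
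\end{equation}

Our conditions are that $m$ has mean zero on each interval of $I_0$. Then $g(s):=\int_{-\infty}^sm$ vanishes outside $I_0$, and $M_g:=\|g\|_{\mathrm{L}^2(\RR)}\lesssim\min(L,1)M$. Set $\Psi:=\psi(y_2)|\det D\Phi|$ and $v:=g(y_1)\Psi$. The function $v$ is Lipschitz, is supported in $R$ and vanishes on $\partial\Omega$. Changing variables and integrating by parts in $y_1$ gives $\int_\Omega v\,\bb\cdot\nabla u=-M^2$. Since $a(u,I_hv)=0$,
\begin{equation}\label{eq:M}
M^2\lesssim\|\nabla u\|_{R^+}\big(\|v-I_hv\|+\varepsilon\|\nabla I_hv\|\big)+\|u\|_{R^+}\|I_hv\|.
\end{equation}

For a triangle $K\subset R^+$, let $g_K$ be a value of least modulus of $g$ on the interval $y_1(K)$, and let $M_K$ be the $\mathrm{L}^2$ norm of $m$ on this interval. Then $|g(y_1)-g_K|\lesssim h^{1/2}M_K$ on $K$. Each $s$ belongs to $O(w/h)$ of these intervals, so
\[
\sum_KM_K^2\lesssim\frac whM^2,\qquad\sum_Kh^2g_K^2\lesssim wM_g^2.
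\]
On $K$ we split $v=g_K\Psi+(g-g_K)\Psi$ and use $|\nabla^k\Psi|\lesssim w^{-1-k}$. This gives
\[
|v-I_hv|\lesssim\frac{h^2|g_K|}{w^3}+\frac{h^{1/2}M_K}w,\qquad|\nabla I_hv|\lesssim\frac{|g_K|}{w^2}+\frac{M_K}{h^{1/2}w}.
\]
We square, integrate and sum over $K$. Using $M_g\lesssim w^2M/\varepsilon$ and $\varepsilon\le h\le\lambda\le w$, we obtain
\[
\|v-I_hv\|^2\lesssim\frac{h^4}{w^5}M_g^2+\frac{h^2}wM^2\lesssim wM^2,\qquad
\varepsilon^2\|\nabla I_hv\|^2\lesssim\frac{\varepsilon^2}{w^3}M_g^2+\frac{\varepsilon^2}wM^2\lesssim wM^2.
\]
Finally $\|I_hv\|^2\lesssim M_g^2/w+wM^2\lesssim(L/w)M^2$. Thus \eqref{eq:M} yields $wM^2\lesssim w^2\|\nabla u\|_{R^+}^2+L\|u\|_{R^+}^2$, and \eqref{eq:slice} concludes the proof.
\end{proof}

\begin{prop}\label{prop:local}
There is $C_0$ with the following property. Let $p\ge1$, and let $R$ be a box of width $w$ with $C_0p\lambda\le w\lesssim1$. There are $O(p^3)$ linear conditions such that every $u\in\Vh$ that satisfies them, and has $(Au)|_{2R}=0$, obeys
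\[
h^2|u|_R^2\lesssim e^{-p}\,a(u,u).
\]
In particular, for every set of nodes $\sigma$ disjoint from $2R$, the block $A^{-1}|_{R\times\sigma}$ is within $Ce^{-p/2}\|A^{-1}\|$ of a matrix of rank $O(p^3)$.
\end{prop}

\begin{proof}
By rescaling a fixed function, we obtain a smooth $0\le\vartheta\le1$ that vanishes on $1.2R$ and equals $1$ outside $1.5R$. Since $w^2/\varepsilon\ge w$, it satisfies $|\nabla^k\vartheta|\lesssim w^{-k}$ for $k=1,2$, and $|\bb\cdot\nabla\vartheta|\lesssim\varepsilon/w^2$. For large $C_0$ we have $R^+\subset1.2R$ and $U:=(1.5R)^+\subset1.6R$.

We apply Lemma \ref{lem:energy} with $\omega=e^{-p\vartheta}$, $r=w/p$ and $\mu\lesssim\omega\mathbf 1_U$. The nodal values of $I_h(\omega u)-e^{-p}u$ vanish outside $1.5R$, so $a(u,I_h(\omega u))=e^{-p}a(u,u)$. Moreover $|\bb\cdot\nabla\omega|\lesssim\varepsilon r^{-2}\omega\mathbf 1_U$ and $h^2/r\le\varepsilon/C_0$. For large $C_0$, Young's inequality lets us absorb the gradient terms, and
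\[
E:=\int_\Omega\omega\big(\varepsilon|\nabla u|^2+u^2\big)\lesssim e^{-p}a(u,u)+\frac\varepsilon{r^2}\int_U\omega u^2.
\]
Cover $1.6R$ by a grid of $O((C_0p)^3)$ boxes $R'\subset2R$ of width $r/C_0\ge\lambda$, and impose the conditions of Lemma \ref{lem:poincare} on each of them. The sets $(R')^+$ have bounded overlap, and $\omega$ varies by a bounded factor on each. The last term is therefore $\lesssim C_0^{-2}E$, with a constant independent of $C_0$, and it is absorbed for large $C_0$. Since $\omega=1$ on $R^+$, we have $h^2|u|_R^2\lesssim E$, which proves the first claim.

For the second, take $u=A^{-1}f$ with $f$ supported in $\sigma$. Then $a(u,u)=(f,u)\lesssim h^{-2}|f|^2$. So $|u|_R\lesssim e^{-p/2}h^{-2}|f|$ for $f$ in a subspace of codimension $O(p^3)$, and we conclude by \eqref{eq:norm}.
\end{proof}

\begin{rem}
When $R$ is a whole tube, this recovers the rank $O(p^3)$ stated in \cite[Proposition 2.5]{Tubes}, under the additional condition $w\ge C_0p\,h^2/\varepsilon$. Proposition \ref{prop:leak} shows that a condition of this kind cannot be omitted.
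\end{rem}

\subsection{Partitioning}

Below the width $p\lambda$ we rely on sparsity alone. Let $A_\Lambda$ be the principal submatrix of $A$ on a set of nodes $\Lambda=\Lambda_1\sqcup\Lambda_2$. If $A_\Lambda u$ vanishes on $\Lambda_1$, then $u|_{\Lambda_1}=-A_{\Lambda_1}^{-1}A|_{\Lambda_1\times\Lambda_2}\,u|_{\Lambda_2}$. This gives the classical bound
\begin{equation}\label{eq:null}
\rank\big(A_\Lambda^{-1}|_{\Lambda_1\times\Lambda_2}\big)\le\#\{x\in\Lambda_1:\ x\text{ has a neighbour in }\Lambda_2\}.
\end{equation}

\begin{thm}\label{thm:upper}
On every quasi-uniform mesh, $A^{-1}$ is exactly an $\cH$-matrix with storage $O(N^{3/2})$. Under Assumption \ref{as:T}, for every $\delta\in(0,1)$ there is an $\cH$-matrix $B$ with
\[
\|A^{-1}-B\|\le\delta\|A^{-1}\|,\qquad\St(B)\lesssim N\log N\,\Big(\rho\log\frac N\delta+\log^3\frac N\delta\Big).
\]
\end{thm}

\begin{proof}
For the first claim, refine a quadtree on a square containing $\Omega$ down to side $h$. Take as blocks the pairs of distinct siblings and the diagonal pairs of leaves. By \eqref{eq:null} with $\Lambda=\cI$, the blocks of level $k$ have rank $O(2^{-k}/h)$. Summing over the levels gives storage $O(N/h)$.

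For the second claim, let $p=C\log(N/\delta)$ with $C$ large, and let $\Phi(\overline\Omega)$ lie in a half-open box of width $w_0\approx1$. If $w_0<C_0p\lambda$, then $1/h\lesssim p\rho$ and the first claim suffices. Otherwise $\lambda/h\lesssim\rho$, and we build the tree in two stages.

In the first stage, each box of width $w$ is split into eight half-open boxes of width $w/2$, two across the flow and four along it. We stop at the last width $w_*\ge C_0p\lambda$, so that $w_*/h\lesssim p\rho$. Two boxes of the same level are neighbours if their closures in the $y$-plane meet. We take as blocks the pairs $R\times R'$ that are not neighbours but whose parents are. Then $R'$ is disjoint from $2R$, and Proposition \ref{prop:local} gives an approximation of rank $O(p^3)$.

There remain the pairs of neighbours $R,R'$ of width $w_*$. Let $\Lambda$ be the set of nodes in the closure of $3R$. For $f$ supported in $R'$, the vector $u=A^{-1}f-A_\Lambda^{-1}f$, with the last term extended by zero, satisfies $(Au)|_{2R}=0$ and $a(u,u)\lesssim h^{-2}|f|^2$. By Proposition \ref{prop:local}, up to an error $Ce^{-p/2}\|A^{-1}\|$ we may replace $A^{-1}|_{R\times R'}$ by the sum of $A_\Lambda^{-1}|_{R\times R'}$ and a matrix of rank $O(p^3)$.

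In the second stage we repeatedly halve the $y_1$-intervals, keeping the width $w_*$, until their length is at most $h$. A remaining pair becomes a block as soon as its two $y_1$-intervals differ, and is refined otherwise. The two clusters of such a block are separated by a level line of $y_1$. Only $O(w_*/h)$ nodes of $\Lambda$ have a neighbour across this line. So by \eqref{eq:null} the block has rank $O(p\rho+p^3)$. The pairs left at the end also become blocks, and their clusters have $O(w_*/h)$ nodes.

The tree has $O(\log N)$ levels, since $w_0^2/\varepsilon\lesssim h^{-2}$, and each cluster occurs in $O(1)$ blocks. Hence $\St(B)\lesssim N(p\rho+p^3)\log N$. We made at most $N^2$ approximations, so the total error is at most $CN^2e^{-p/2}\|A^{-1}\|\le\delta\|A^{-1}\|$.
\end{proof}

Theorems \ref{thm:lower}(i) and \ref{thm:upper} together determine the storage exponent.

\begin{cor}
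Under Assumptions \ref{as:U} and \ref{as:T}, fix $\alpha>1$ and $s\ge1$, and let $\varepsilon=h^\alpha$. As $h\to0$, the least storage of an $\cH$-matrix $B$ with $\|A^{-1}-B\|\le h^s\|A^{-1}\|$, over all cluster trees, is
\[
N^{\min(1+\alpha,\,3)/2}
\]
up to factors polylogarithmic in $N$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

For the standard Galerkin matrix in two dimensions, and under Assumptions \ref{as:U} and \ref{as:T}, the cost per unknown of an accurate hierarchical inverse is the cell P\'eclet number, up to logarithms, until it saturates at $N^{1/2}$. At scales larger than $h^2/\varepsilon$ by a logarithmic factor, the matrix follows the flow, and pieces of tubes give polylogarithmic ranks. At smaller scales it carries waves in a continuum of directions, and no cluster tree compresses them well. In this setting, almost linear storage is possible exactly when $h/\varepsilon$ is at most polylogarithmic in $N$.

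The lower bounds require a uniform patch in the mesh. They therefore exclude a P\'eclet-uniform theorem for the class of quasi-uniform meshes, but they do not determine the cost on a mesh that is irregular everywhere. They concern the inverse, stored as independent low-rank blocks. They do not cover formats with nested directional bases \cite{BormDir}, nor triangular factors, and so they do not contradict the $\cH$-LU experiments of \cite{Tubes}. Stabilized schemes, the three exceptional directions and the three-dimensional case are not treated here.

\end{document}
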